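\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Adversarial Knapsack with an Unknown Follower Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the adversarial knapsack game of Thakoor, Kannan and Prasanna, a leader spreads $B$ indivisible units of weight over $n$ items, and a follower then packs a knapsack. The best weights depend on the follower's budget. We determine how much a leader loses by fixing the weights deterministically without knowing that budget. The loss is measured as a worst-case ratio against a leader who knows it.

Let $N=\min\{n,B\}$. Our results are the following. (1) Against a fractional follower, the best ratio for the value that the leader keeps is exactly $\frac12\bigl(1+\sqrt{1+4(N-1)/B}\bigr)$. A divisor method of apportionment attains it, and its supremum is the golden ratio. (2) For the value taken by a fractional follower whose budget is at least one, the best ratio is $\Theta(B^{1/4})$ when $n\ge B$. It becomes $\Theta(B^{1/(3k+1)})$ if the leader may prepare $k$ allocations, and we find its order for all $n$, $B$ and $k$. (3) Against a 0-1 follower, the best ratio for the value kept is $\Theta(\sqrt N)$. We also solve the fractional game with integer weights and a known budget exactly, in $O(n^2)$ arithmetic operations.
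\end{abstract}

\section{Introduction}

A defender often has to place its resources before it learns how strong the attacker is. The adversarial knapsack game of Thakoor, Kannan and Prasanna \cite{TKP}, a sequential relative of the Colonel Blotto game, is a simple setting in which to study this. The leader distributes a budget over items as weights. The follower sees the weights and takes as much value as its own budget allows.

If the weights may be real and the follower may take fractions of items, the follower's budget does not matter: weights proportional to the values are always optimal \cite{TKP}. Integer weights behave differently. A two-item example in \cite{TKP} shows that the optimum changes with the follower's budget, and the heuristics proposed there take that budget as an input. We ask how much this information is worth. \emph{How close can a single integer allocation come to the optimum for all follower budgets at once?}

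The game is constant-sum, but a ratio depends on whose payoff is measured, and the two answers are far apart. For the value that the leader keeps, the loss is always less than the golden ratio $\varphi=(1+\sqrt5)/2$. For the value that the follower takes, the loss can grow polynomially.

Our main contribution is the exact ratio for the leader's payoff in the fractional game, for every number of items and every leader budget (Theorem~\ref{thm:main}). The optimal rule is a divisor method, of the kind used to assign parliamentary seats. We then compute the worst-case ratio of every divisor method (Theorem~\ref{thm:divisor}). For the follower's payoff at budgets of at least one, we determine the ratio up to an absolute constant, also when the leader may prepare several allocations and choose among them later (Theorem~\ref{thm:menu}). The benchmark for these results is the optimum for a known budget. For that problem \cite{TKP} gives heuristics running in $O(n^2)$ and $O(n^3)$ time, and we give an exact $O(n^2)$ algorithm (Proposition~\ref{prop:known}). A last section treats the 0-1 game.

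\section{Related work}

Pure strategies against a best-responding opponent in Blotto games were studied by Behnezhad et al.\ \cite{B18}, who optimize against a greedy follower by dynamic programming and obtain a 2-approximation. An approximation scheme followed in \cite{B19}. With real weights, the value of the 0-1 game is the AnyPrice share of Babaioff, Ezra and Feige \cite{BEF}. In these works, as in \cite{TKP}, both budgets are known. Budget uncertainty has been studied in simultaneous General Lotto games with a prior on the budget \cite{PCAM}. We assume no prior, and we know of no earlier bounds on the ratios considered here. Our first step, dualizing the fractional follower, is standard in knapsack interdiction \cite{CCLW}.

The search for one solution that approximates all prefix sums of a sorted vector goes back to work on fair allocation by Kumar and Kleinberg \cite{KK} and Goel and Meyerson \cite{GM}. Gupta, Moondra and Singh \cite{GMS} study small portfolios of solutions for families of objectives, and our menus are portfolios in their sense. Lemma~\ref{lem:cert} uses the classical description of majorization by truncated sums \cite{MOA}. Divisor methods and the largest remainder rule are classical as well \cite{BY,Puk}. What is new here is their guarantee in this game and the matching lower bounds.

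\section{Adversarial Knapsack}

There are $n$ items with values $v_1\ge\dots\ge v_n>0$. The leader has an integer budget $B\ge1$ and the follower has a real budget $W\ge0$. These are called $W^{\rm l}$ and $W^{\rm f}$ in \cite{TKP}. We write
\[
N=\min\{n,B\},\qquad V=\sum_{i\le n}v_i,\qquad V_N=\sum_{i\le N}v_i .
\]
An \emph{allocation} is a vector $\bm w$ of nonnegative integers with sum $B$. Leaving units unused never helps the leader. An item is \emph{weighted} if $w_i\ge1$, so at most $N$ items are weighted. The follower gets the other items for free.

The follower chooses $\bm x$ with $\sum_i w_ix_i\le W$ and receives $\sum_i v_ix_i$. The leader keeps the rest of $V$. In the fractional game $\bm x\in[0,1]^n$, and in the 0-1 game $\bm x\in\{0,1\}^n$. An \emph{instance} is a pair $(\bm v,B)$, which the leader always knows.

\section{Fractional Formulation}

The payoffs of the follower and the leader are
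\[
U_{\bm w}(W)=\max\Bigl\{\sum_i v_ix_i:\ \sum_i w_ix_i\le W,\ \bm x\in[0,1]^n\Bigr\},\qquad
L_{\bm w}(W)=V-U_{\bm w}(W).
\]
A leader who knows $W$ achieves $U^*(W)=\min_{\bm w}U_{\bm w}(W)$ and $L^*(W)=V-U^*(W)$. For $W\ge B$ the follower takes everything, whatever the allocation.

The follower buys items in decreasing order of $v_i/w_i$. In particular, $L_{\bm w}(0)$ is the total value of the weighted items, and $L_{\bm w}(B-1)$ is the smallest $v_i/w_i$ among them. Linear programming duality gives $U_{\bm w}(W)=\min_{\lambda\ge0}[\lambda W+\sum_i\max\{0,v_i-\lambda w_i\}]$. Equivalently,
\begin{equation}\label{eq:dual}
L_{\bm w}(W)=\max_{\lambda\ge0}\,\bigl[G_{\bm w}(\lambda)-\lambda W\bigr],
\qquad\text{where}\quad G_{\bm w}(\lambda)=\sum_i\min\{v_i,\lambda w_i\}.
\end{equation}
We will also use two simple bounds:
\begin{equation}\label{eq:simple}
G_{\bm w}(\lambda)\le\min\{\lambda B,\,V_N\},\qquad
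L^*(W)\le(1-W/B)\,V_N\quad\text{for }W\le B.
\end{equation}
The second holds because the follower can buy the fraction $W/B$ of every weighted item.

\subsection{Known budget}

The numbers $v_i/m$, for $i\le n$ and integers $m\ge1$, are called \emph{quotients}. List them with multiplicity as $q_1\ge q_2\ge\cdots$. The \emph{D'Hondt allocation} gives each item one unit for each of its quotients among the first $B$. It satisfies $q_Bw_i\le v_i\le q_B(w_i+1)$ for all $i$.

Set $v_i=0$ for $i>n$, and define
\[
t_j=\sum_{i>B-j+1}v_i\qquad(1\le j\le B).
\]
Since $t_{j+1}-t_j=v_{B-j+1}$, this sequence is nondecreasing and convex. Also $t_1=t_{B-N+1}=V-V_N$.

\begin{lemma}\label{lem:quot}
Let $1\le j\le B$.
\begin{enumerate}
\item[(a)] We have $V/(j+n)\le q_j\le V_N/j$, and $q_{\rho j}\ge q_j/\rho$ for every integer $\rho\ge1$.
\item[(b)] There is an allocation $\bm z^j$ with $G_{\bm z^j}(q_j)\ge V-t_j$. Hence $U_{\bm z^j}(W)\le t_j+q_jW$ for all $W\ge0$.
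\end{enumerate}
\end{lemma}

\begin{proof}
(a) The number of quotients that are at least $\lambda$ is $\sum_i\lfloor v_i/\lambda\rfloor\ge V/\lambda-n$. This gives the lower bound. An item that supplies $m$ of the first $j$ quotients has value at least $mq_j$, and at most $N$ items supply any. This gives the upper bound. Finally, each quotient $v_i/m\ge q_j$ yields $\rho$ quotients $v_i/m'\ge q_j/\rho$, namely those with $\rho(m-1)<m'\le\rho m$.

(b) Give one unit to each item $i\le\min\{n,B-j+1\}$. Then give every item one more unit for each of its quotients that exceeds $q_j$. The second step uses at most $j-1$ units, and any units left over are placed arbitrarily. Every item from the first step now has $v_i\le q_jz^j_i$, which proves the bound on $G$. The bound on $U$ follows from \eqref{eq:dual}.
\end{proof}

\begin{proposition}\label{prop:known}
Let $0\le W<B$. There are an optimal allocation $\bm w$ and a number $\lambda\in\{q_{B-N+1},\dots,q_B\}$ such that
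\[
L^*(W)=G_{\bm w}(\lambda)-\lambda W\qquad\text{and}\qquad v_i\le\lambda(w_i+1)\quad\text{for all }i.
\]
An optimal allocation can be found with $O(n^2)$ arithmetic operations, counting rounding as one operation.
\end{proposition}

\begin{proof}
By \eqref{eq:dual}, $L^*(W)$ is the maximum of $F(\lambda)=\max_{\bm w}G_{\bm w}(\lambda)-\lambda W$. Fix $\lambda>0$, and cut item $i$ into $\lfloor v_i/\lambda\rfloor$ full pieces of size $\lambda$ and a smaller remainder. Successive units on item $i$ raise $G_{\bm w}(\lambda)$ by the sizes of these pieces, in nonincreasing order, and then by zero. So $G_{\bm w}(\lambda)$ is maximized by spending the units on the $B$ largest pieces, with any spare units placed arbitrarily. This is the largest remainder rule, and it takes $O(n)$ operations using linear-time selection.

For an optimal $\bm w$, the function $G_{\bm w}(\lambda)-\lambda W$ is concave and piecewise linear. Its first slope is $B-W>0$ and its last slope is $-W\le0$, so it is maximized at a breakpoint $v_i/w_i$. Hence $F$ is maximized at a quotient. For $0<\lambda\le q_B$ there are at least $B$ full pieces, so $F(\lambda)=\lambda(B-W)$ is increasing. For $\lambda\ge q_{B-N+1}$, Lemma~\ref{lem:quot}(b) and \eqref{eq:simple} show that $F(\lambda)=V_N-\lambda W$ is nonincreasing. Thus some maximizer $\lambda$ lies in the stated set.

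If $\lambda=q_B$, take the D'Hondt allocation, which has $G_{\bm w}(\lambda)=\lambda B$. If $\lambda>q_B$, there are fewer than $B$ full pieces, and the largest remainder rule gives $w_i\ge\lfloor v_i/\lambda\rfloor$. In both cases $\bm w$ is optimal by \eqref{eq:dual}, and $v_i\le\lambda(w_i+1)$.

By Lemma~\ref{lem:quot}(a), it suffices to try the quotients in $[V/(B+n),\,V/(B-N+1)]$. Item $i$ has at most $1+2nv_i/V$ of them, so there are at most $3n$ in all.
\end{proof}

The example of \cite{TKP} has $\bm v=(26,14)$ and $B=4$. The candidates are $q_3=13$ and $q_4=26/3$. They give the allocations $(2,2)$ and $(3,1)$, which are optimal for $W=1$ and $W=2$ respectively.

\subsection{Unknown budget: the leader's payoff}

The \emph{leader ratio} of $\bm w$ is the least $R\ge1$ such that $L^*(W)\le R\,L_{\bm w}(W)$ for all $W\ge0$. If $N=1$, putting everything on item 1 has ratio 1. We therefore assume $N\ge2$ in this subsection.

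\subsubsection*{A hard example}

Let $\bm v=(B,b,\dots,b)$ with $0<b<B$. Suppose the leader puts all units on item 1. At $W=0$ it keeps $B$, whereas $L^*(0)=B+(N-1)b$. Suppose instead that it weights some other item. At $W=B-1$ it keeps at most $b$, whereas $L^*(B-1)\ge1$. The ratios in the two cases are at least
\begin{equation}\label{eq:example}
1+\frac{(N-1)b}{B}\qquad\text{and}\qquad\frac1b .
\end{equation}
We will show that, for the right $b$, no instance is harder.

\subsubsection*{Divisor methods}

A \emph{divisor method} is given by numbers $d_1<d_2<\cdots$ with $j-1\le d_j\le j$. It starts from $\bm w=\bm 0$ and adds $B$ units one at a time, each to an item that maximizes $v_i/d_{w_i+1}$. Ties go to the lower index, and $v_i/0=\infty$. Only the first $N$ items can receive weight.

Suppose $d_1>0$. Scaling all values changes neither the allocation nor its ratio, so we may assume that the maximum in the last step equals 1. With $d_0=0$, we then have
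\begin{equation}\label{eq:div}
d_{w_i}\le v_i\le d_{w_i+1}\quad\text{for all }i,\qquad
v_i=d_{w_i}\quad\text{for the item that received the last unit.}
\end{equation}
The method is \emph{stationary with parameter} $\gamma\in(0,1]$ if $d_j=j-1+\gamma$. The value $\gamma=1$ gives D'Hondt, and $\gamma=\frac12$ gives Sainte-Lagu\"e.

The next lemma removes the follower's budget from the problem.

\begin{lemma}\label{lem:cert}
Let $\bm w$ be an allocation, let $R\ge1$, and put $H(\lambda)=\sum_i\min\{Rv_i,\lambda w_i\}$. Call $\lambda\ge0$ \emph{covered} if $H(\lambda)\ge G_{\bm w'}(\lambda)$ for every allocation $\bm w'$.
\begin{enumerate}
\item[(a)] If every $\lambda\ge0$ is covered, then $\bm w$ has leader ratio at most $R$.
\item[(b)] A value $\lambda$ is covered if there is a price $p$ such that, for all $i$ and all $m\in\{0,\dots,B\}$,
\begin{equation}\label{eq:price}
\min\{v_i,\lambda m\}+p\,(w_i-m)\ \le\ \min\{Rv_i,\lambda w_i\}.
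\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Given $W$, choose $\bm w'$ and $\lambda$ with $L^*(W)=G_{\bm w'}(\lambda)-\lambda W$. Using $\lambda/R$ in \eqref{eq:dual} gives
\[
R\,L_{\bm w}(W)\ge R\,G_{\bm w}(\lambda/R)-\lambda W=H(\lambda)-\lambda W\ge L^*(W).
\]
This proves (a). For (b), sum \eqref{eq:price} over $i$ with $m=w'_i$. The price terms cancel because both allocations sum to $B$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $n,B\ge2$, and put
\[
R^*=\frac{1+\sqrt{1+4(N-1)/B}}{2},\qquad \gamma^*=\frac{B-1}{R^*B-1}.
\]
On every instance, the stationary divisor method with parameter $\gamma^*$ has leader ratio at most $R^*$. On some instance, every allocation has leader ratio at least $R^*$.

More generally, for each $\gamma\in(0,1]$, the supremum over $\bm v$ of the leader ratio of the stationary method with parameter $\gamma$ is
\begin{equation}\label{eq:Rgamma}
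\max\Bigl\{\frac{B-1+\gamma}{B\gamma},\ 1+\frac{(N-1)\gamma}{B-1+\gamma}\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $R$ be the number \eqref{eq:Rgamma}, and put $\kappa=(B-1+\gamma)/B$. Then $\kappa\le1\le R$ and $R\gamma\ge\kappa$. Let $\bm w$ be the output of the method, with the values scaled as in \eqref{eq:div}. The fraction $(j-1+\gamma)/j$ is nondecreasing in $j$ and equals $\kappa$ at $j=B$. So \eqref{eq:div} gives
\begin{align}
Rv_i&\ge R(w_i-1)+\kappa &&\text{if }w_i\ge1,\label{eq:lo}\\
v_i&\le\kappa(w_i+1) &&\text{if }w_i\le B-1.\label{eq:hi}
\end{align}
We show that every $\lambda\ge0$ is covered.

\emph{Case 1: $\lambda\le\kappa$.} By \eqref{eq:lo}, $Rv_i\ge\kappa w_i\ge\lambda w_i$ for all $i$. Thus $H(\lambda)=\lambda B$, and \eqref{eq:simple} applies.

\emph{Case 2: $\kappa\le\lambda\le R$.} We check \eqref{eq:price} with $p=\kappa$. It is clear for $m=w_i$. For $m<w_i$, the left side is at most
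\[
\lambda m+\kappa(w_i-m)\le\lambda(w_i-1)+\kappa .
\]
This is at most $\lambda w_i$, and it is at most $Rv_i$ by \eqref{eq:lo}. For $w_i<m\le B$, the left side is at most $v_i-\kappa$. This is at most $Rv_i$, and it is at most $\kappa w_i\le\lambda w_i$ by \eqref{eq:hi}.

\emph{Case 3: $\lambda\ge R$.} Here $H(\lambda)\ge R\sum_{i\le N}\min\{v_i,w_i\}$. By \eqref{eq:simple}, it suffices to show that this is at least $V_N$. For $i\le N$, put
\[
c_i=(R-1)w_i+v_i-R\min\{v_i,w_i\}=
\begin{cases}v_i-w_i&\text{if }v_i\ge w_i,\\ (R-1)(w_i-v_i)&\text{if }v_i\le w_i.\end{cases}
\]
Since $\sum_{i\le N}w_i=B$, we must show that $\sum_{i\le N}c_i\le(R-1)B$. By \eqref{eq:div}, the item that received the last unit has $c_i=(R-1)(1-\gamma)$. Each of the other $N-1$ items has
\[
c_i\le\max\{\gamma,\ (R-1)(1-\gamma)\}\le(R-1)\,\frac{B-1+\gamma}{N-1}.
\]
In the last step, the bound on $\gamma$ comes from the second term of \eqref{eq:Rgamma}, and the other bound holds because $N\le B$. The total is at most $(R-1)[(1-\gamma)+(B-1+\gamma)]=(R-1)B$, as required.

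By Lemma~\ref{lem:cert}, the ratio is at most $R$. On the hard example, the method puts everything on item 1 if $b<\gamma/\kappa$, and it weights another item if $b>\gamma/\kappa$. Letting $b$ tend to $\gamma/\kappa$ from each side in \eqref{eq:example} gives the two terms of \eqref{eq:Rgamma}. So \eqref{eq:Rgamma} is the supremum.

Finally, $R^*(R^*-1)=(N-1)/B$. Hence both terms of \eqref{eq:Rgamma} equal $R^*$ at $\gamma=\gamma^*$, and both numbers in \eqref{eq:example} equal $R^*$ at $b=1/R^*$.
\end{proof}

For the sizes used in the experiments of \cite{TKP}, namely $B=100$ and $n\le20$, we get $R^*<1.164$. In general $R^*<\varphi$, and $R^*\to\varphi$ when $n\ge B\to\infty$.

The limit $\varphi$ does not depend on allowing $W=0$. Take the hard example with $n=B$ and $b=1/\varphi$. Put $\lceil\sqrt B\rceil$ units on item 1, and spread the other units over distinct items. This keeps $\varphi B-O(\sqrt B)$ at $W=1$, so the budgets $1$ and $B-1$ already force a ratio of $\varphi-o(1)$.

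\subsubsection*{Other divisor methods}

Theorem~\ref{thm:main} also has a meaning for elections. Read the items as parties, the values as votes and the units as seats, and divide each party's votes equally among its seats. Then $L_{\bm w}(B-s)$ is the smallest number of votes behind any $s$ seats. For $s=1$ this is the support of the weakest seat, and for $s=B$ it is the number of represented voters. The theorem gives one apportionment that is within a factor $\varphi$ of the best for every $s$. The next result shows how the methods in actual use compare.

\begin{theorem}\label{thm:divisor}
The supremum of the leader ratio of a divisor method, over all $n$, $B$ and $\bm v$, is
\[
\max\Bigl\{1+d_1,\ \frac1{d_1},\ \frac2{d_2}\Bigr\},
\]
which is infinite if $d_1=0$. It equals $\varphi$ exactly when $d_1=1/\varphi$ and $d_2\ge2/\varphi$.
\end{theorem}

\begin{proof}
Let $R$ be the stated maximum, and first suppose $d_1>0$. Then $R\ge\varphi>3/2$. Scale as in \eqref{eq:div}, so that $w_i-1\le v_i\le w_i+1$. We have $Rv_i\ge w_i$ for all $i$. For $w_i\le2$ this follows from the definition of $R$, and for $w_i\ge3$ it follows from $v_i\ge2w_i/3$. Hence $H(\lambda)=\lambda B$ for $\lambda\le1$, and these $\lambda$ are covered.

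For $\lambda\ge1$ we check \eqref{eq:price} with $p=\max\{d_1,2-\lambda\}\in(0,1]$. Write $S$ for its left side.

Suppose $m>w_i$. Then $S\le v_i-p\le Rv_i$. If $w_i=0$, then $v_i-p\le d_1-p\le0$. If $w_i\ge1$, then $v_i-p\le w_i-1+\lambda\le\lambda w_i$. So \eqref{eq:price} holds.

Suppose $m\le w_i$. Then $S\le\lambda w_i$ because $p\le\lambda$. The following cases show that $S\le Rv_i$.
\begin{itemize}
\item If $m=0$, then $S\le w_i\le Rv_i$.
\item If $m\ge1$ and $p=d_1$, then $S\le v_i+d_1(w_i-1)\le(1+d_1)v_i$.
\item If $p=2-\lambda$ and $2m\le w_i$, then $S\le\lambda m+p(w_i-m)=w_i-(\lambda-1)(w_i-2m)\le Rv_i$.
\item If $p=2-\lambda$ and $2m>w_i$, then $S\le v_i+(w_i-1)/2\le\frac32v_i$.
\end{itemize}
Lemma~\ref{lem:cert} gives the upper bound.

For the lower bound, take the hard example with $n=B$ and $b<d_1$. All units go to item 1, so the ratio approaches at least $1+d_1$ as $B\to\infty$ and $b\to d_1$. Next let $j\in\{1,2\}$, and take $\bm v=(B,b)$ with a fixed $b>d_j$. If item 2 gets fewer than $j$ units, then item 1 gets at least $B-1$. This forces $b/d_j\le B/d_{B-1}\le B/(B-2)$, which fails for large $B$. So for large $B$ we have $L_{\bm w}(B-1)\le b/j$, while $L^*(B-1)\ge1$. Letting $b\to d_j$ gives the bound $j/d_j$. This argument also covers $d_1=0$.

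The last claim holds because $\max\{1+d_1,1/d_1\}\ge\varphi$, with equality only at $d_1=1/\varphi$.
\end{proof}

Table~\ref{tab:methods} lists some cases. The modified Sainte-Lagu\"e method used in Sweden is about $3\%$ above the optimum.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|}
\hline
Method & $d_1,d_2,d_3,\dots$ & Worst-case leader ratio\\ \hline
Adams, Dean, Huntington--Hill & $0,\dots$ & $\infty$\\
D'Hondt & $1,\ 2,\ 3,\dots$ & $2$\\
Sainte-Lagu\"e & $0.5,\ 1.5,\ 2.5,\dots$ & $2$\\
Modified Sainte-Lagu\"e (Norway) & $0.7,\ 1.5,\ 2.5,\dots$ & $1.7$\\
Modified Sainte-Lagu\"e (Sweden) & $0.6,\ 1.5,\ 2.5,\dots$ & $5/3$\\
Best first divisor & $1/\varphi,\ 1.5,\ 2.5,\dots$ & $\varphi$\\ \hline
\end{tabular}
\caption{Exact ratios given by Theorem~\ref{thm:divisor}.}
\label{tab:methods}
\end{table}

\subsection{Unknown budget: the follower's payoff}

Abandoning a few small items hardly changes what the leader keeps against a weak follower. Those items may still be most of what that follower takes. The follower's payoff is therefore much harder to approximate.

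A \emph{menu} is a set of allocations prepared in advance, from which the leader picks after learning $W$. Its \emph{follower ratio} on a set of budgets is the least $R\ge1$ such that, for each $W$ in the set, some $\bm w$ in the menu has $U_{\bm w}(W)\le R\,U^*(W)$. A menu of size one describes a leader who never learns $W$. We begin with this case and allow all budgets.

\begin{proposition}\label{prop:zero}
Fix $n$ and $B$. The supremum over $\bm v$ of the best follower ratio of one allocation on $W\ge0$ is $B/(B-N+1)$.
\end{proposition}

\begin{proof}
Let $j=B-N+1$. Lemma~\ref{lem:quot} gives $U_{\bm z^j}(W)\le V-V_N+V_NW/j$. For $W\le B$, \eqref{eq:simple} gives $U^*(W)\ge V-V_N+V_NW/B$. So the ratio is at most $B/j$.

Conversely, take one item of value 1, then $N-1$ items of value $\varepsilon$, then $n-N$ items of value $\varepsilon^2$. If one of the first $N$ items is unweighted, then $U_{\bm w}(0)\ge\varepsilon$, whereas $U^*(0)\le n\varepsilon^2$. Otherwise $w_1\le j$ and $U_{\bm w}(1)\ge1/j$, whereas $U^*(1)\le1/B+n\varepsilon$. Now let $\varepsilon\to0$.
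\end{proof}

For $n\ge B$ this ratio is $B$, but the example relies on a follower with no resources. Once the follower is known to have at least one unit, the ratio drops to $\Theta(B^{1/4})$. To prove this we need a converse of Lemma~\ref{lem:quot}(b).

\begin{lemma}\label{lem:lower}
For every $0\le W<B$ there is an index $j=j(W)\in\{1,\dots,B\}$ with $U^*(W)\ge t_j+\frac12q_jW$.
\end{lemma}

\begin{proof}
Take $\bm w$ and $\lambda$ from Proposition~\ref{prop:known}. Let $s$ be the number of weighted items, and put $j=B-s+1$. Then $G_{\bm w}(\lambda)\le v_1+\dots+v_s=V-t_j$, so $U^*(W)\ge t_j+\lambda W$.

An unweighted item has $v_i\le\lambda$, so none of its quotients exceeds $2\lambda$. A weighted item has $v_i/w_i\le2\lambda$, so at most $w_i-1$ of its quotients do. In total at most $B-s=j-1$ quotients exceed $2\lambda$. Hence $q_j\le2\lambda$.
\end{proof}

\begin{theorem}\label{thm:menu}
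Fix $n,B,k\ge1$, and put
\[
M=\min\Bigl\{B^{1/(3k+1)},\ \Bigl(\frac{B}{B-N+1}\Bigr)^{1/k}\Bigr\}.
\]
Every instance has a menu of at most $k$ allocations with follower ratio at most $8M$ on $W\ge1$. On some instance, every menu of at most $k$ allocations has follower ratio at least $M/5$, even on the positive integer budgets.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Only budgets $1\le W<B$ matter, so assume $B\ge2$. Let $\rho=\lceil M\rceil\le2M$. Start with $h_1=1$ and $u_1=U^*(1)$, and perform the following steps for $r=1,\dots,k$.
\begin{enumerate}
\item Let $j_r$ be the largest $j\le B$ with $t_j\le2\rho u_r$, and add $\bm z^{j_r}$ to the menu.
\item Let $h_{r+1}$ be the least $h$ with $q_h<q_{j_r}/\rho$.
\item Stop if $h_{r+1}>B$. Otherwise put $u_{r+1}=t_{h_{r+1}}$.
\end{enumerate}
Lemma~\ref{lem:lower} gives $u_1\ge t_{j(1)}\ge t_1$. So $u_r\ge t_1$ in every round, and $j_r$ exists. Moreover,
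\begin{equation}\label{eq:indices}
j_1\ge\max\{j(1),\,B-N+1\},\qquad j_r\ge h_r,\qquad h_{r+1}\ge\rho j_r+1,
\end{equation}
where the last inequality comes from Lemma~\ref{lem:quot}(a). If $h_{r+1}\le B$, then $j_r<B$ and $t_{j_r+1}>2\rho u_r$. Convexity of $t$ now gives
\begin{equation}\label{eq:growth}
u_{r+1}\ge\frac{h_{r+1}-1}{j_r}\,(t_{j_r+1}-t_1)\ge\rho\,(2\rho u_r-u_r)\ge\rho^2u_r .
\end{equation}

Fix $1\le W<B$, and let $j=j(W)$. Suppose first that $h_r\le j<h_{r+1}$ for some round $r$ that was performed. Then $U^*(W)\ge u_r$. For $r=1$ this holds because $W\ge1$, and for $r>1$ because $U^*(W)\ge t_j\ge t_{h_r}$. Also $q_{j_r}\le\rho q_j$, by the choice of $h_{r+1}$. Lemmas~\ref{lem:quot}(b) and~\ref{lem:lower} give
\[
U_{\bm z^{j_r}}(W)\le2\rho u_r+\rho q_jW\le4\rho\,U^*(W).
\]

Otherwise all $k$ rounds were performed, and $h=h_{k+1}$ satisfies $h\le j\le B$. By \eqref{eq:indices}, $B\ge h>\rho^k(B-N+1)$. Since $\rho\ge M$, the minimum defining $M$ must be its first term, so $B\le\rho^{3k+1}$. Step 2 and \eqref{eq:indices} give $q_h\le q_{j(1)}/\rho^k$. Together with Lemma~\ref{lem:lower} and \eqref{eq:growth}, this yields
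\[
q_h\le\frac{2u_1}{\rho^k}\le\frac{2t_h}{\rho^{3k}}.
\]
Apply Lemma~\ref{lem:quot}(b) at budget $B$, where the follower takes all of $V$. We get
\[
V\le t_h+q_hB\le(1+2\rho)\,t_h\le3\rho\,U^*(W).
\]
So in this case every allocation is within a factor $3\rho$. The ratio of the menu is at most $4\rho\le8M$.

\emph{Lower bound.} There is nothing to prove if $M<5$. Otherwise let $\rho=\lfloor M\rfloor\ge4M/5$ and $y_0=\lfloor B/\rho^k\rfloor$. The definition of $M$ gives $y_0\ge\rho^{2k+1}$ and $y_0\ge B-N+1$. For $0\le r\le k$, put
\[
y_r=\rho^ry_0,\qquad \varepsilon_r=\frac{\rho^r}{y_0^2},\qquad a_r=y_r\varepsilon_r=\frac{\rho^{2r}}{y_0},\qquad W_r=y_ra_r=\rho^{3r}.
\]
Then $y_r\le B$ and $a_r\le1/\rho$.

The instance has one large item of value 1 and $N-1$ small items. Label the small items by the integers $m$ with $B-N+1<m\le B$. The item labelled $m$ has value $\varepsilon_r$, where $r$ is least with $m\le y_r$. If $m>y_k$, it has value $\varepsilon_k$. The other $n-N$ items, if any, have total value at most $\varepsilon_0$.

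A leader who knows that $W=W_r$ can put $y_r$ units on the large item and one unit on each of the $B-y_r$ small items with label above $y_r$. The unweighted items are then worth at most $(y_r-1)\varepsilon_r+\varepsilon_0\le a_r$. Each weighted item has value per unit at most $1/y_r$, since $\varepsilon_k\le1/y_k$. Hence
\[
U^*(W_r)\le a_r+W_r/y_r=2a_r .
\]

Say that $\bm w$ \emph{serves} $r$ if $U_{\bm w}(W_r)<\rho a_r/2$. Suppose that it does, and let $y$ be its weight on the large item. The follower can take $\min\{1,W_r/y\}$ from that item, and $\rho a_r/2<1$. Therefore $y>2y_r/\rho$. If $r<k$, the $B-y_r$ small items with label above $y_r$ each have value at least $\rho\varepsilon_r$, and at most $B-y$ of them are weighted. Therefore $(y-y_r)\rho\varepsilon_r<\rho a_r/2$, which means $y<\frac32y_r$.

An allocation serving both $r$ and some $r'>r$ would thus satisfy $2y_r\le2y_{r'}/\rho<y<\frac32y_r$, which is impossible. So $k$ allocations leave one of the $k+1$ indices unserved. At the corresponding budget, the ratio is at least $\rho/4\ge M/5$.
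\end{proof}

For $n\ge B$ we have $M=B^{1/(3k+1)}$. One, two and three allocations then give ratios of order $B^{1/4}$, $B^{1/7}$ and $B^{1/10}$. A menu of $O(\log B)$ allocations achieves ratio 16, and any fixed ratio requires $\Omega(\log B)$ allocations in the worst case.

\section{0-1 Formulation}

Let $\hat L_{\bm w}(W)$ be the value that the leader keeps against a 0-1 follower, and let $\hat L^*(W)$ be its maximum over allocations. The leader ratio is defined as before. For a menu, it uses the best member at each budget. The fractional follower has an optimal response that splits at most one item, so
\begin{equation}\label{eq:round}
L_{\bm w}(W)\le\hat L_{\bm w}(W)\le L_{\bm w}(W)+v_1 .
\end{equation}
This one item is enough to destroy the constant guarantee of Theorem~\ref{thm:main}. A second allocation restores it.

\begin{proposition}\label{prop:01}
Fix $n$ and $B$. In the 0-1 game, every instance has an allocation with leader ratio at most $3\sqrt N+2$, and on some instance every allocation has leader ratio at least $\sqrt N$. Every instance has a menu of at most two allocations with leader ratio at most $1+\varphi$.
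\end{proposition}

\begin{proof}
We may assume $N\ge2$ and $W<B$. For the lower bound, let $\bm v=(1,N^{-1/2},\dots,N^{-1/2})$. Putting everything on item 1 keeps 1 at $W=0$, whereas $\hat L^*(0)=1+(N-1)/\sqrt N\ge\sqrt N$. Any other allocation keeps at most $N^{-1/2}$ at $W=B-1$, whereas $\hat L^*(B-1)\ge1$.

For the upper bound, let $K=\{i\le N:v_i\ge v_1/\sqrt N\}$, and let $v(K)$ be its total value. Then $V_N\le(1+\sqrt N)\,v(K)$. Let $\bm w$ be the D'Hondt allocation for the items of $K$ alone. Since $|K|\le B$, Lemma~\ref{lem:quot}(a) shows that every weighted item has $v_i/w_i\ge v(K)/(2B)$. The follower must leave weight at least $B-W$, and in particular at least one whole item of $K$. Hence
\[
\hat L_{\bm w}(W)\ge\max\Bigl\{\Bigl(1-\frac WB\Bigr)\frac{v(K)}2,\ \frac{v_1}{\sqrt N}\Bigr\}.
\]
By \eqref{eq:simple} and \eqref{eq:round}, $\hat L^*(W)\le(1-W/B)V_N+v_1\le(3\sqrt N+2)\,\hat L_{\bm w}(W)$.

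For the menu, take the allocation of Theorem~\ref{thm:main} and the allocation that puts everything on item 1. They keep at least $L^*(W)/\varphi$ and $v_1$ respectively, while $\hat L^*(W)\le L^*(W)+v_1$.
\end{proof}

\section{Conclusions}

We have measured what knowing the follower's budget is worth to a leader with indivisible resources. In the fractional game it is worth exactly the factor $R^*<\varphi$ in the leader's payoff, in the worst case, and a stationary divisor method attains this bound. In the follower's payoff, for budgets of at least one and $n\ge B$, it is worth a factor of order $B^{1/4}$, or $B^{1/(3k+1)}$ with $k$ prepared allocations. In the 0-1 game it is worth a factor of order $\sqrt N$ in the leader's payoff. We have not determined the leading constants in Theorem~\ref{thm:menu} and Proposition~\ref{prop:01}, or the best leader ratio when the allocation may be drawn at random.

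\end{document}
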